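\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defin}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Racc}{R_{\mathrm{acc}}}
\newcommand{\Rgd}{R_{\mathrm{gd}}}

\begin{document}
\title{How Random Must Random Stepsizes Be?\\ Recycling, Steering, and a Square-Root Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random stepsizes are known to give Gradient Descent the optimal rate on separable convex functions, at the price of a fresh random number in every iteration. We show that $O(\sqrt n)$ random bits suffice for $n$ iterations: draw a constant number of random blocks of stepsizes, and replay them in random order. The guarantee holds for all smooth separable functions, convex or not, whose curvature as seen from the minimizer lies in a known interval. On this larger class, $\sqrt n$ is an all-or-nothing threshold. If finite-precision stepsizes in the usual range are generated from $o(\sqrt n)$ bits, then on some univariate function they are no faster than a constant stepsize, for every outcome of the bits. Both results have the same cause: an iterate can store the random seed in its low-order digits, but a smooth objective needs many iterations to act on those digits.
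\end{abstract}

\section{Introduction}

Let $f$ be $m$-strongly convex and $M$-smooth, with $\kappa:=M/m>1$, and consider Gradient Descent (GD) with inverse stepsizes $\beta_t$:
\begin{equation}
x_{t+1}=x_t-\beta_t^{-1}\nabla f(x_t).
\end{equation}
The best constant stepsize contracts the error at rate $\Rgd$. Altschuler and Parrilo~\cite{AP} proved that if $f$ is separable and the $\beta_t$ are i.i.d.\ from the Arcsine distribution on $(m,M)$, then the rate improves almost surely to the optimal value $\Racc$, where
\[
\Rgd:=\frac{\kappa-1}{\kappa+1},\qquad \Racc:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
In their theorem, randomness does the job usually done by momentum. We ask how much of it is needed:
\begin{equation}
\text{How many random bits does it take to accelerate $n$ iterations of GD?}
\end{equation}

\paragraph{The special case of quadratics.} Here the answer is zero. The last iterate does not depend on the order of the stepsizes, and the Chebyshev stepsizes attain the rate $\Racc$~\cite{Young}. Random Arcsine stepsizes~\cite{PZ,Kal} are another way to produce the same empirical distribution.

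\paragraph{Beyond quadratics?} For other functions, the curvature that GD meets depends on the current iterate. The martingale proof in~\cite{AP} works because each stepsize is independent of that iterate. Independence is lost as soon as a random bit is reused, and there is good reason to expect this to be fatal. The iterate is a real number, so it can record the entire history, and an adversarial objective could use that record to predict the next stepsize. Without a bound on smoothness this does happen, and $\Omega(n)$ bits are necessary (Proposition~\ref{prop:nonsmooth}).

\subsection{Contribution}

We show that smoothness lowers the requirement from $n$ to $\sqrt n$. The natural setting is the following class. Its first condition is the only property of $f$ that the martingale proof uses.

\begin{defin}[Smooth sector-bounded functions]
Let $0<m<M\le L$. A differentiable function $f:\R\to\R$ belongs to $\cF(m,M,L)$ if for some point $x^*$,
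\begin{equation}\label{eq:sector}
m\le \frac{f'(x)}{x-x^*}\le M\quad\text{for all }x\ne x^*,
\end{equation}
and $f'$ is $L$-Lipschitz. We call the ratio in~\eqref{eq:sector} the \emph{curvature} at $x$. A function on $\R^d$ belongs to $\cF(m,M,L)$ if it equals $\sum_i f_i([Ux]_i)$ with $U$ orthogonal and each $f_i$ in the class.
\end{defin}

Every separable, $m$-strongly convex, $M$-smooth function lies in $\cF(m,M,M)$.

\begin{defin}[Playlist Schedule]
Fix a finite set $\cA\subset[m,M]$ and an integer $D$, and let $T:=\lceil\sqrt n\rceil$. Draw $D$ independent uniformly random blocks from $\cA^T$. These form the \emph{playlist}. In each round, choose one of the $D$ blocks uniformly at random and use it as the next $T$ inverse stepsizes.
\end{defin}

\begin{theorem}[$\sqrt n$ bits suffice]\label{thm:upper}
For all $m<M\le L$ and $\eps>0$ there are $\cA$, $D$ and constants $C,c>0$ such that the following holds for all large $n$. The Playlist Schedule uses at most $C\sqrt n$ random bits, and for every $d$, every $f\in\cF(m,M,L)$ on $\R^d$ and every $x_0$, with probability at least $1-de^{-c\sqrt n}$,
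\[
\|x_t-x^*\|\le e^{\eps n}\Racc^{\,t}\,\|x_0-x^*\|\qquad\text{for all }t\le n.
\]
\end{theorem}

In particular, the optimal asymptotic rate is attained with a vanishing number of bits per iteration.

\begin{cor}\label{cor:asymptotic}
Fix $m<M$ and any sequence $\omega_n\to\infty$. There is an infinite random schedule whose first $n$ stepsizes use at most $\omega_n\sqrt n$ bits for all large $n$, such that for every $d$, every $L$, every $f\in\cF(m,M,L)$ on $\R^d$ and every $x_0$,
\[
\limsup_{n\to\infty}\|x_n-x^*\|^{1/n}\le\Racc\qquad\text{almost surely.}
\]
\end{cor}

Our second theorem says that with slightly fewer bits, nothing of the acceleration remains.

\begin{theorem}[$\sqrt n$ bits are necessary]\label{thm:lower}
For every $\eps\in(0,1)$ there are $\Lambda,c>0$ such that the following holds for all large $n$ and all $m<M$. Consider any collection of at most $2^{c\sqrt n}$ schedules of length $n$. Suppose that their inverse stepsizes lie in $[m,M]$, and that any two distinct values among them differ by at least $(M-m)2^{-\sqrt n}$. Then there are a univariate $f\in\cF(m,M,\Lambda M)$ and a point $x_0\ne x^*$ such that for every schedule in the collection,
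\[
|x_n-x^*|\ge\big((1-\eps)\Rgd\big)^n\,|x_0-x^*|.
\]
\end{theorem}

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
\textbf{Function class} & \textbf{Random bits} & \textbf{Source}\\ \hline
Quadratic & $0$ & \cite{Young}\\
Separable, smooth, strongly convex & $O(\sqrt n)$ & Theorem~\ref{thm:upper}\\
$\cF(m,M,L)$ with $L/M$ a large constant & $\Theta(\sqrt n)$ & Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
$\cF(m,M,L)$, uniformly over all $L$ & $\Theta(n)$ & Proposition~\ref{prop:nonsmooth} and Lemma~\ref{lem:alphabet}\\ \hline
\end{tabular}
\caption{Bits needed for $n$ iterations to attain the rate $e^{\eps}\Racc$ with constant probability, for fixed $\kappa$, $d$ and small $\eps$. Stepsizes are restricted as in Theorem~\ref{thm:lower}.}
\end{table}

\subsection{Discussion}

\paragraph{Optimality.} The rate $\Racc$ cannot be improved even on quadratics~\cite{AP}, and a constant stepsize achieves $\Rgd$ on all of $\cF(m,M,L)$. So the rates on both sides of the threshold are sharp. Theorem~\ref{thm:lower} allows arbitrary dependence between the stepsizes. It also applies to Shannon entropy: if a schedule has entropy $o(\sqrt n)$, then by Markov's inequality its outcomes of probability at least $2^{-c\sqrt n}$ carry mass $1-o(1)$.

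\paragraph{Scope.} As in~\cite{AP}, we fix $\kappa$ and let $n$ grow; the constants in Theorem~\ref{thm:upper} depend on $\kappa$. The function in Theorem~\ref{thm:lower} is not convex. For convex functions we prove only that $\sqrt n$ bits are necessary for the confidence, and for the range of dimensions, that Theorem~\ref{thm:upper} provides (\S\ref{sec:discussion}). We do not determine the threshold for convex functions at constant confidence in fixed dimension.

\paragraph{Relation with other stepsize schedules.} On general smooth strongly convex functions, the deterministic silver schedule needs about $\kappa^{0.786}$ iterations per digit of accuracy~\cite{silver}. This is optimal among deterministic schedules in unrestricted dimension~\cite{LY,JH}. In smooth convex optimization, random schedules can beat the silver exponent~\cite{rand,canopy}. Derandomizing the Arcsine schedule completely is raised as a problem in~\cite{AP}. We know of no earlier work that counts the random bits needed for stepsize acceleration. Condition~\eqref{eq:sector} is the sector condition of control theory~\cite{LRP}. Under its non-separable analog, first-order methods cannot accelerate in high dimension~\cite{GGIM}.

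\paragraph{Origin of the techniques.} Theorem~\ref{thm:upper} combines the conditioning argument of~\cite{AP} with an idea of Nisan and Zuckerman~\cite{NZ}: a random string can be reused against an observer who remembers little about it. Our observer has unlimited memory, but can act on it only slowly. The lower bound uses the halving strategy from online learning~\cite{Lit}; see~\cite{NO} for the role of limited entropy in repeated games. It also uses targeting of chaotic orbits by small perturbations~\cite{SOGY}, and density estimates for expanding maps in the style of Lasota and Yorke~\cite{LaY}.

\subsection{Organization}

\S\ref{sec:overview} explains where the square root comes from. \S\ref{sec:upper} and \S\ref{sec:lower} prove the two theorems. \S\ref{sec:discussion} returns to convex functions, and \S\ref{sec:future} lists open problems. The estimates for expanding maps are proved in the appendix.

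\section{Conceptual overview: what the iterate remembers}\label{sec:overview}

Let $d=1$ and $x^*=0$. A step at curvature $\lambda$ multiplies the iterate by $1-\lambda/\beta$. In all lower bounds we rescale so that $M-m=1$; then $\Rgd=1/(M+m)$. Let $e(\beta)$ be an endpoint of $[m,M]$ farthest from $\beta$. For $\lambda,\beta\in[m,M]$,
\begin{equation}\label{eq:factor}
|1-\lambda/\beta|\ge\Rgd\,|\lambda-\beta|
\qquad\text{and}\qquad
|1-\lambda/\beta|\ge\Rgd\,\big(1-2|\lambda-e(\beta)|\big).
\end{equation}
The first bound uses $\beta\le M+m$, and the second follows by comparing $\beta$ with $(M+m)/2$. So an objective that predicts $\beta$, and presents a curvature near $e(\beta)$, holds GD to the unaccelerated rate.

\subsection{Without smoothness}

If $L$ is unrestricted, the objective can predict all but $b$ of the stepsizes generated from $b$ bits.

\begin{prop}\label{prop:nonsmooth}
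Let $\eps\in(0,1)$, and consider at most $2^b$ schedules in $[m,M]^n$. There are $L<\infty$ and a univariate $f\in\cF(m,M,L)$ with $x^*=0$ such that, from $x_0=1$, every one of them has $|x_n|\ge((1-\eps)\Rgd)^n(\eps/16)^b$.
\end{prop}

\begin{proof}
Arrange the schedules in their prefix tree. We assign points and curvatures to its vertices from the root down. At a vertex with point $x$, let $q_\beta$ be the fraction of its schedules that continue with $\beta$, and let $\beta^*$ maximize $q_\beta$. Choose $\lambda\in[m,M]$ within $\eps/2$ of $e(\beta^*)$ such that $|\lambda-\beta|\ge\eps q_\beta/8$ for all $\beta$. The latter conditions exclude a set of measure at most $\eps/4$. So we can also require that the children's points $x(1-\lambda/\beta)$, which are distinct and nonzero, differ from all earlier points. Interpolate the chosen curvatures by a piecewise linear $\lambda:\R\to[m,M]$ that is constant near $\pm\infty$, and set $f'(x)=x\lambda(x)$.

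By~\eqref{eq:factor}, a step with $\beta=\beta^*$ has factor at least $(1-\eps)\Rgd$. Any other step has factor at least $\Rgd\,\eps q_\beta/8$, and has $q_\beta\le1/2$. Along a schedule the $q_\beta$ multiply to at least $2^{-b}$, so there are at most $b$ steps of the second kind.
\end{proof}

\subsection{With smoothness}

The rest of this section is informal. The function above tells $2^b$ schedules apart by reading about $b$ digits of the iterate. If $f'$ is Lipschitz, what it finds in the $b$-th digit can move the next iterate by only about $2^{-b}$. This takes $\Omega(b)$ iterations to grow to a visible size.

\paragraph{Recycling.} The algorithm exploits this delay. The outcome of a block of $T$ steps depends only on the first $O(T)$ digits of the iterate. A playlist with many more than $T$ bits cannot be summarized in those digits, so most of its blocks still behave as if they were fresh. The cost is $O(T)$ bits for the playlist and $O(n/T)$ bits for the choices, which balance at $T=\sqrt n$.

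\paragraph{Steering.} The adversary can do as well as the delay allows. A rapidly oscillating curvature makes GD chaotic, so a perturbation of size $2^{-O(b)}$ can steer the iterate to the desired curvatures after $O(b)$ steps. The adversary steers for the most popular continuation of the schedule. It is wrong at most $b$ times, and each mistake costs $O(b)$ iterations. The total loss $O(b^2)$ is negligible when $b=o(\sqrt n)$.

The difficulty is that one time-independent function must do this for exponentially many schedules at once. Two schedules might lead to the same point, which would erase the adversary's memory. Also, a perturbation meant for one trajectory would derail any other trajectory that passes through it. We remove the first problem by adding a small random term to the curvature, and the second by looking one block ahead.

\section{Proof of the upper bound}\label{sec:upper}

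Write $R:=\Racc$. For a univariate $f$ with $x^*=0$ and a block $W$ of inverse stepsizes, let $W(x)$ be the result of running $W$ from $x$. We first record a finite-alphabet, large-deviation form of the argument of~\cite{AP}.

\begin{lemma}[Fresh blocks]\label{lem:alphabet}
For every $\eps>0$ there are $\theta>0$ and a set $\cA\subset[m,M]$, of size a power of two, with the following property. If $f$ satisfies~\eqref{eq:sector} with $x^*=0$ and $W$ is uniform on $\cA^T$, then for every $x$,
\[
\Prob\big(|W(x)|>(Re^{2\eps})^T|x|\big)\le e^{-\theta\eps T}.
\]
\end{lemma}

\begin{proof}
Let $\cA$ consist of the $q$ Chebyshev nodes of $[m,M]$, where $q$ is a power of two with $2^{1/q}<e^\eps$. The classical bound~\cite{Young} is $\prod_{\beta\in\cA}|1-\lambda/\beta|\le2R^q$ on $[m,M]$. As $\theta\downarrow0$, the power means $(q^{-1}\sum_\beta|1-\lambda/\beta|^\theta)^{1/\theta}$ decrease to the geometric mean. All of these functions of $\lambda$ are continuous, so the convergence is uniform by Dini's theorem. Hence for some $\theta>0$ the power mean is at most $Re^\eps$ on all of $[m,M]$. Each entry of $W$ is independent of the curvature it meets, so $\E|W(x)|^\theta\le(Re^\eps)^{\theta T}|x|^\theta$. Apply Markov's inequality.
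\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
GD acts separately on the coordinates of $Ux$. By a union bound it suffices to treat $d=1$, and by translating and rescaling we may take $x^*=0$ and $|x_0|=1$. Every step is $A$-Lipschitz and fixes $0$, where $A:=1+L/m$. Thus $|x_t|\le A^n$ for all $t\le n$. If an iterate ever falls below $(R/A)^n$ in absolute value, then all later ones up to time $n$ are below $R^n$ and satisfy the claim. So only the range $(R/A)^n\le|x|\le A^n$ matters.

Let $\gamma:=(R/A)^T$. Round each $x$ in this range toward zero to a point $\hat x$ of the form $\pm(1+\gamma)^j$, so that $|x-\hat x|\le\gamma|x|$. There are at most $e^{C_0T}$ rounded points, where $C_0$ depends only on $A$ and $R$. Say that $W$ \emph{fails} at $\hat x$ if $|W(\hat x)|>(Re^{2\eps})^T|\hat x|$. If $W$ does not fail at $\hat x$, then
\begin{equation}\label{eq:round}
|W(x)|\le|W(\hat x)|+A^T\gamma|x|\le2(Re^{2\eps})^T|x|.
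\end{equation}

Take $\cA$ from Lemma~\ref{lem:alphabet}, and let $D\ge(C_0+2)/(\theta\eps^2)$ be a power of two. The schedule uses at most $T(D\log_2|\cA|+\log_2D)$ bits. The blocks of the playlist are independent. So for $T\ge D$, the probability that at least $\eps D$ of them fail at a common rounded point is at most
\[
e^{C_0T}\,2^D\,e^{-\theta\eps^2DT}\le e^{-T}.
\]
Condition on a playlist for which this does not happen. Then a round that starts anywhere in the range selects a failing block with conditional probability at most $\eps$, however its starting point depends on the past. There are at most $T$ rounds. By Hoeffding's inequality, at most $2\eps T$ of them fail, except with probability $e^{-2\eps^2T}$.

Use~\eqref{eq:round} for complete rounds that do not fail, and the factor $A$ for each remaining step. This gives
\[
|x_t|\le R^t\,e^{2\eps n}\,2^T(A/R)^{(2\eps T+1)T}\le R^te^{C_1\eps n}
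\]
for large $n$, with $C_1$ depending only on $A$ and $R$. Replace $\eps$ by $\eps/C_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asymptotic}]
Let $C(k),c(k)$ be the constants of Theorem~\ref{thm:upper} for $\eps=1/k$ and $L=kM$. Concatenate independent Playlist Schedules, the $j$-th having length $4^j$ and parameter $k_j$. Let $k_j$ increase to infinity so slowly that for all large $j$ the theorem applies, $c(k_j)2^j\ge j$, and $\max_{k\le k_j}C(k)\le\frac18\inf_{n\ge4^{j-1}}\omega_n$. The first $n$ steps then use $O(1)+\frac12\omega_n\sqrt n$ bits.

For a fixed $f$ and large $j$, the $j$-th piece violates its guarantee with probability at most $de^{-j}$. By Borel--Cantelli, only finitely many pieces do. The claim follows because $\sum_{i\le j}4^i/k_i=o(4^j)$.
\end{proof}

\section{Proof of the lower bound}\label{sec:lower}

Recall that $M-m=1$. Fix $\eps\le1/24$. We prove Theorem~\ref{thm:lower} with $(1-12\eps)e^{-\eps}$ in place of $1-\eps$, which is equivalent. Let $H\ge2/\eps$ be a large integer depending only on $\eps$, and set
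\[
T:=\lceil\sqrt n\rceil,\qquad \eta:=H^{-T},\qquad w:=\eta^4,\qquad\delta:=w^3,\qquad Q:=200H^{24}.
\]
For $T\ge2$ we have $w+\delta\le\eps$, $Q\ge8/\eps$ and $(Q/48)^{T-1}\ge4/\delta$. Throughout this section and the appendix, $C$ denotes an \emph{absolute} constant that may change from line to line. In particular it does not depend on $H$ or $Q$.

\subsection{GD as an expanding map of the circle}

Let $\T:=\R/\mathbb Z$, with Lebesgue measure $|\cdot|$ and distance $\|\cdot\|$. A Lipschitz \emph{profile} $\lambda:\T\to[m,M]$ defines a function in $\cF(m,M,M+\operatorname{Lip}\lambda)$ through $f'(x)=x\lambda(\log|x|)$ and $f'(0)=0$. In the coordinate $y=\log|x|\in\T$, a step of GD is $y\mapsto y+\log|1-\lambda(y)/\beta|$.

Divide $\T$ into $Q$ equal arcs, called \emph{laps}. Let $\lambda_0$ be the triangle wave that runs linearly between $m+\eps$ and $M-\eps$ on each lap. Let $\xi$ be the piecewise linear function whose values at the points $jw\in\T$ are i.i.d.\ uniform on $[0,w]$. The \emph{background profile} is $\lambda:=\lambda_0+\xi$. For every $\xi$, it is monotone on each lap, with $Q/2\le|\lambda'|\le2Q$.

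The final profile will exceed $\lambda$ at selected points by small amounts $a\in[0,\delta]$, called \emph{kicks}. Accordingly, a \emph{letter} is a pair $(\beta,a)\in[m,M]\times[0,\delta]$, and it acts on $\T$ by
\[
F_{(\beta,a)}(y):=y+\log\Delta(y)-\log\beta,\qquad\text{where }\ \Delta(y):=|\lambda(y)+a-\beta|\le1.
\]
For a word $u$ of letters, $F_u$ applies these maps in order, and $P_u(y)$ is the product of the values of $\Delta$ met along the way. Both are defined outside a countable set.

For a word $u$ of inverse stepsizes, we write $u^a$ for the word of letters with kick $a$ in the first position and no other kicks. We write $u^{a,a'}$ if there is also a kick $a'$ in position $T+1$, when that position exists. Random kicks are independent and uniform on $[0,\delta]$.

We need three lemmas, which are proved in the appendix.

\begin{lemma}[Spreading]\label{lem:spread}
The following hold for every $\xi$, every word $u$ of $t$ letters, every Borel set $E\subset\T$ and every $r>0$.
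\begin{itemize}
\item[(i)] For every arc $J$, $\ |J\cap F_u^{-1}E|\le40^t(|J|+Q^{-t})|E|$. In particular $|F_u^{-1}E|\le2\cdot40^t|E|$.
\item[(ii)] If $t\ge1$, then $|\{y:\|F_u(y)-y\|\le r\}|\le4\cdot16^t\,r$.
\item[(iii)] $|\{y:P_u(y)<r^2\}|\le40^t\,r$.
\item[(iv)] For every $z\in\T$ and every word $v$ of $T$ inverse stepsizes, $\Prob_a(F_{v^a}(z)\in E)\le40^T|E|$.
\end{itemize}
\end{lemma}

The second lemma says that the iterate remembers which stepsizes were used.

\begin{lemma}[Separation]\label{lem:sep}
Let $u,v$ be words of at most $2T$ letters. Suppose that one is a proper prefix of the other, or that at their first difference they have letters $(\beta,a)$ and $(\beta',a)$ with $|\beta-\beta'|\ge2^{-T}$. Then
\[
\E_\xi\,\big|\{y:\|F_u(y)-F_v(y)\|\le\delta\}\big|\le C^Tw.
\]
\end{lemma}

The \emph{inner zone} of $\beta$ is the set where $|\lambda_0-e(\beta)|\in[3\eps,4\eps]$. Its \emph{outer zone} is the set where $|\lambda_0-e(\beta)|\in[2\eps,5\eps]$. By~\eqref{eq:factor}, a step $\beta$ taken from its outer zone, with any kick, multiplies $|x|$ by at least $(1-12\eps)\Rgd$. Call $z$ \emph{primed} for $(\beta_0,\dots,\beta_{T-1})$ if the unkicked orbit of $z$ under this word lies in the inner zone of $\beta_t$ at each time $0\le t<T$.

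\begin{lemma}[Steering]\label{lem:steer}
Fix $\xi$, a point $z$, and a word $u=(\beta_0,\dots,\beta_{2T-1})$. Let $y_0=z,y_1,\dots$ be the orbit of $z$ under $u^a$. With probability at least $(\eps/144)^{2T}$ over $a$, both of the following hold.
\begin{itemize}
\item[(i)] The point $y_T$ is primed for the second half of $u$.
\item[(ii)] If $z$ is primed for the first half of $u$, then $y_t$ is in the outer zone of $\beta_t$ for all $t<T$.
\end{itemize}
\end{lemma}

Steering succeeds with exponentially small probability, but the base of the exponential does not depend on $H$. We will make every other requirement fail with probability at most $(C/H)^T$.

\subsection{One function for all schedules}

Let the collection contain at most $2^b$ schedules, where $b:=c\sqrt n$ and $c\le1$. Let $k:=\lceil n/T\rceil$, and pad each schedule to length $(k+1)T$ by repeating its last entry. A \emph{node} is a prefix whose length is a multiple of $T$. The nodes form a tree whose edges are blocks of $T$ inverse stepsizes. For each node, designate as \emph{heavy} one child that is extended by the most schedules. Moving to any other child at least halves the number of schedules, so each schedule does so at most $b$ times.

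Let $\cW$ be the set of contiguous subwords of the schedules of length at most $T$, including the empty word, and let $\cW_2:=\{uv:u,v\in\cW\}$. For large $n$, both $|\cW|$ and the number of nodes are at most $N:=4^T$.

\paragraph{Step 1: fixing the background.} Call a triple $(z,a,a')$ \emph{bad} if either of the following occurs.
\begin{itemize}
\item The points $F_{u^{a,a'}}(z)$, $u\in\cW_2$, are not all defined and pairwise more than $\delta$ apart.
\item $P_{u^a}(z)<w^2$ for some $u\in\cW$.
\end{itemize}
All these words carry the same kicks in the same positions, and distinct inverse stepsizes differ by at least $2^{-T}$. So Lemma~\ref{lem:sep} applies to every pair. Together with Lemma~\ref{lem:spread}(iii) and a union bound, it shows that for uniform $z$,
\[
\E_\xi\,\Prob_{z,a,a'}(\text{bad})\le C^Tw\le\eta^3
\]
when $H$ is large. Fix a $\xi$ for which this probability is at most $\eta^3$.

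Call $z$ \emph{robust} if $\Prob_{a,a'}((z,a,a')\text{ is bad})\le\eta^2$. By Markov's inequality, the non-robust points have measure at most $\eta$.

Let $\cO(z,a):=\{F_{u^a}(z):u\in\cW\}$, omitting undefined points. Say that $z$ \emph{threatens} $q$ if
\[
\Prob_a\big(\operatorname{dist}(q,\cO(z,a))\le\delta\big)>\eta.
\]
The left side integrates over $q$ to at most $2N\delta$. By Lemma~\ref{lem:spread}(i), it integrates over $z$ to at most $4N40^T\delta$. Both bounds are below $\eta^2$. Hence each point threatens, and is threatened by, a set of measure at most $\eta$.

\paragraph{Step 2: placing the nodes.} We give each node of depth at most $k$ a point of $\T$, its \emph{anchor}, and each node of depth less than $k$ a kick. A node with an anchor is \emph{open} until its kick is chosen, and \emph{closed} afterwards. If a closed node has anchor $z$ and kick $a$, then its child along the block $u$ has anchor $F_{u^a}(z)$. Its \emph{interior points} are the points $F_{u^a}(z)$ with $u\in\cW$ of length strictly between $0$ and $T$. We maintain two invariants.
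\begin{itemize}
\item[(I1)] Each anchor is more than $\delta$ from every other anchor and from every interior point.
\item[(I2)] The anchor of each open node is robust and threatens no other anchor.
\end{itemize}
Start by giving the root any robust anchor. Now consider an open node of depth less than $k$, with anchor $z$. Let $E$ be the set of points that are not robust, or threaten an existing anchor, or are threatened by one, or lie within $\delta$ of an existing interior point. Then $|E|\le\eta+2N\eta+2N^2\delta\le C^T\eta$. We want a kick $a$ with four properties.
\begin{itemize}
\item[(a)] The conclusions of Lemma~\ref{lem:steer} hold for the word that leads to the heavy child and then to its heavy child.
\item[(b)] The set $\cO(z,a)$ is more than $\delta$ from every existing anchor other than $z$.
\item[(c)] $\Prob_{a'}((z,a,a')\text{ is bad})\le\eta$.
\item[(d)] No child's anchor lies in $E$.
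\end{itemize}
For a random kick, (a) holds with probability at least $(\eps/144)^{2T}$. By (I2), property (b) fails with probability at most $N\eta$. By robustness and Markov's inequality, (c) fails with probability at most $\eta$. By Lemma~\ref{lem:spread}(iv), (d) fails with probability at most $N40^T|E|$. These failure probabilities sum to at most $(C/H)^T$, which is less than $(\eps/144)^{2T}$ when $H$ is large in terms of $\eps$. So a suitable kick exists, and we use it to close the node.

We check the invariants. By (c), some triple $(z,a,a')$ is not bad. Hence the points $F_{u^a}(z)$, $u\in\cW$, are defined and pairwise more than $\delta$ apart, and
\begin{equation}\label{eq:nocrash}
P_{u^a}(z)\ge w^2\qquad\text{for all }u\in\cW.
\end{equation}
In particular $z$, the new anchors and the new interior points are separated from one another. Property (b) separates the new points from the other old anchors, and (d) separates the new anchors from the old interior points. This proves (I1).

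Property (d) gives (I2), except for threats between two new anchors $F_{u^a}(z)$ and $F_{v^a}(z)$. Suppose that $\cO(F_{u^a}(z),a')$ comes within $\delta$ of $F_{v^a}(z)$. Then for some $u'\in\cW$, the distinct words $uu'$ and $v$ of $\cW_2$ show that $(z,a,a')$ is bad. By (c), this has probability at most $\eta$ over $a'$. So there is no threat, and (I2) holds.

\paragraph{Step 3: the function.} Once all nodes of depth less than $k$ are closed, add to $\lambda$, for each of them, a triangular bump of height $a$ and radius $\delta/2$ centered at its anchor $z$. By (I1) the bumps are disjoint and contain no interior points. The resulting profile takes values in $[m,M]$ and is $(2Q+2)$-Lipschitz. Since $M\ge1$, it defines a function $f\in\cF(m,M,\Lambda M)$ with $\Lambda:=2Q+3$.

Choose $x_0>0$ so that $\log x_0$ represents the root's anchor. The new profile equals $\lambda+a$ at each kicked anchor and $\lambda$ at each interior point. By induction on time, GD on $f$ therefore visits exactly the constructed points, under every schedule in the collection.

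\paragraph{Step 4: the rate.} Fix a schedule. Call one of its blocks \emph{good} if it starts at a heavy child and ends at a heavy child. At most $2b+1$ blocks are not good. By (a) and Lemma~\ref{lem:steer}(i), the starting anchor of a good block is primed for that block. By (a) and Lemma~\ref{lem:steer}(ii), every step of a good block then has factor at least $(1-12\eps)\Rgd$. In any other block, the first $s$ steps have total factor at least $\Rgd^{\,s}w^2$, by~\eqref{eq:factor} and~\eqref{eq:nocrash}. Therefore
\[
|x_n|\ge\big((1-12\eps)\Rgd\big)^n\,H^{-8T(2b+1)}\,|x_0|.
\]
Take $c:=\eps/(64\log H)$. Since $T\le2\sqrt n$, the middle factor is at least $e^{-\eps n}$ for large $n$. This proves Theorem~\ref{thm:lower}.\qed

\section{Discussion and related results}\label{sec:discussion}

Theorem~\ref{thm:upper} has failure probability $e^{-\Omega(\sqrt n)}$ in all dimensions up to $e^{\Omega(\sqrt n)}$. The next observation, which is independent of the main results, shows that either feature already requires $\Omega(\sqrt n)$ bits on convex functions.

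\begin{prop}[Confidence and dimension]
For every $\kappa>1$ there is $c_0>0$ such that the following holds for every schedule in $[m,M]^n$ generated from $b$ random bits. Some univariate $m$-strongly convex, $M$-smooth instance has $|x_n|\ge(e^{c_0}\Racc)^n|x_0|$ with probability at least $2^{-b}$. Some separable such instance in dimension $2^b$ has $\|x_n\|\ge2^{-b/2}(e^{c_0}\Racc)^n\|x_0\|$ for every outcome of the bits. In both cases $x^*=0\ne x_0$.
\end{prop}

\begin{proof}
It suffices to find a univariate instance for one outcome $\beta_0,\dots,\beta_{n-1}$. For the second claim, rescale these instances to $|x_0|=1$ and use one coordinate per outcome.

Let $\nu$ be the law of $\lambda$ when $1/\lambda$ is Arcsine on $(1/M,1/m)$. Its density is at least some $\nu_0>0$. The equalization property~\cite{AP}, applied to that interval, states that $\int\log|1-\lambda/\beta|\,d\nu(\lambda)=\log\Racc$ for all $\beta\in[m,M]$. Thus
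\[
g(\lambda):=\frac1n\sum_t\log|1-\lambda/\beta_t|-\log\Racc
\]
has $\nu$-mean zero. If $\max g\ge c_0$, a quadratic proves the claim. So assume otherwise, which gives $\int|g|\,d\nu\le2c_0$.

Let $I$ be the middle third of $[m,M]$, and fix a smooth probability density $\chi$ supported in its interior. The integral $\int\chi''(\lambda)\log|\lambda-\beta|\,d\lambda$ is bounded in $\beta$. For $\beta\notin I$ it equals $-\int\chi(\lambda)(\lambda-\beta)^{-2}d\lambda\le-1$. Its average over the $\beta_t$ is $\int\chi''g$, which is at least $-1/2$ for small $c_0$. Hence at least a fixed fraction $\varphi>0$ of the $\beta_t$ lie in $I$.

For $\lambda\in I$ and $0<s\le1/6$, let $f'(x)=x\big(\lambda+s\sin(\log|x|/(6s))\big)$. Then $f''\in[m,M]$ away from $0$. Both curvatures $\lambda\pm s$ occur in every interval $[e^{-12\pi s}r,r]$. A step $\beta$ is odd and continuous, so the image of $[-r,r]$ contains $[-r',r']$ with $r'=re^{-12\pi s}(|\lambda-\beta|+s)/\beta$. Consequently some $x_0\in[-1,1]\setminus\{0\}$ satisfies
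\[
\frac1n\log\Big|\frac{x_n}{x_0}\Big|\ge\log\Racc+g(\lambda)+G(\lambda),\qquad G(\lambda):=\frac1n\sum_t\log\Big(1+\frac{s}{|\lambda-\beta_t|}\Big)-12\pi s,
\]
whenever $\lambda$ is not one of the $\beta_t$. For $\lambda\notin I$, the quadratic satisfies the same bound with $G(\lambda):=0$. Since $\log(1+s/r)\ge s/(r+s)$,
\[
\int(g+G)\,d\nu\ge s\Big(\nu_0\varphi\log\frac1{6s}-12\pi\Big).
\]
For small $s$ this is a positive constant depending only on $\kappa$. Decrease $c_0$ below it, and choose a $\lambda$ at which $g+G$ is at least its mean.
\end{proof}

\section{Conclusion and future work}\label{sec:future}

Acceleration by random stepsizes does not need each stepsize to be unpredictable. It is enough that the objective cannot act on a prediction in time. Several questions remain.
\begin{itemize}
\item How many bits are needed for convex functions in fixed dimension and at constant confidence? Our lower bound relies on uniform expansion. When $f''\in[m,M]$, equalization applies also to the distance between two trajectories, so fresh Arcsine stepsizes contract that distance at the same rate as the iterates. Steering should therefore be harder.
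\item Does Theorem~\ref{thm:lower} hold for arbitrary real stepsizes, with no restriction on range or precision?
\item What is the optimal rate inside the critical window, as a function of the number of bits divided by $\sqrt n$?
\end{itemize}

\appendix
\section{Deferred proofs}

Let $F$ be the map of one letter. Since $F'=1+\lambda'/(\lambda+a-\beta)$ and $\Delta\le1$, almost everywhere
\begin{equation}\label{eq:deriv}
\frac{Q}{4\Delta}\le|F'|\le\frac{3Q}{\Delta}.
\end{equation}
Cut each lap at the points where $\Delta\in\{0,\frac12,\frac14,\dots\}$, and call the pieces \emph{branches}. A branch has \emph{level} $j\ge0$ if $2^{-j-1}\le\Delta\le2^{-j}$ on it. Each lap has at most two branches of each level. On a branch $I$ of level $j$, the map $F$ is monotone, its image has length at most $\log2+1/Q$, and
\[
\sigma_I\le|F'|\le24\sigma_I,\qquad\text{where }\sigma_I:=2^jQ/4.
\]
The sum of $1/\sigma_I$ over the branches of one lap is at most $16/Q$.

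We write $U_J$ for the uniform law on an interval $J\subset\R$, projected to $\T$. The \emph{distortion} of a monotone map is the ratio of the supremum to the infimum of the modulus of its derivative.

\subsection{Proof of Lemma~\ref{lem:spread}}

\emph{(i)} We use induction on $t$; the case $t=0$ is trivial. View $J$ as an interval of length at most $1$. It meets at most $Q|J|+2$ laps. Let $F$ be the map of the first letter and $u'$ the rest of the word. Summing over the branches $I$ that meet $J$,
\begin{align*}
|J\cap F_u^{-1}E|&\le\sum_I\sigma_I^{-1}\,|F(I\cap J)\cap F_{u'}^{-1}E|
\le40^{t-1}|E|\sum_I\big(24|I\cap J|+\sigma_I^{-1}Q^{1-t}\big)\\
&\le40^{t-1}|E|\big(24|J|+(16|J|+32/Q)Q^{1-t}\big)\le40^t(|J|+Q^{-t})|E|.
\end{align*}

\emph{(ii)} Fix one branch $I_s$ for each letter of $u$, and consider the points whose orbit visits these branches in order. Because $\log2+2/Q<1$, these points form an arc. On it, $F_u$ is monotone with $|F_u'|\ge\prod_s\sigma_{I_s}\ge2$. So a lift of $F_u-\mathrm{id}$ is monotone, has derivative of modulus at least $\frac12\prod_s\sigma_{I_s}$, and has range shorter than $1$. The arc therefore contributes measure at most $4r\prod_s\sigma_{I_s}^{-1}$. Sum over the choices of branches, using $\sum_I\sigma_I^{-1}\le16$ for each letter.

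\emph{(iii)} The same arc has length at most $\prod_s\sigma_{I_s}^{-1}$. On it, $P_u^{-1/2}\le\prod_s2^{(j_s+1)/2}$, where $j_s$ is the level of $I_s$. Hence $\int P_u^{-1/2}\le\big(8\sum_{j\ge0}2^{-j}2^{(j+1)/2}\big)^t\le40^t$. Apply Markov's inequality.

\emph{(iv)} Let $\beta$ be the first entry of $v$, and let $y_1:=F_{(\beta,a)}(z)$. As a function of $a\in[0,\delta]$, the quantity $\Delta=|\lambda(z)+a-\beta|$ attains its maximum $\Delta^*\in[\delta/2,1]$ at an endpoint.

If $\Delta^*\ge2\delta$, then $a\mapsto y_1$ is monotone with distortion at most $2$, and its image $J$ has length between $\delta$ and $\log2$. Thus
\begin{equation}\label{eq:kick}
\tfrac12U_J\le\operatorname{law}(y_1)\le2U_J.
\end{equation}
If $\Delta^*<2\delta$, then $\log\Delta$ has density at most $2e^\tau/\delta$ at $\tau$, and this density vanishes when $e^\tau>2\delta$. Summing over integer translates shows that $y_1$ has density at most $7$ on $\T$.

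In either case, apply (i) to the remaining $T-1$ letters and use $Q^{1-T}\le\delta$. The probability is at most $14\cdot40^{T-1}|E|$.\qed

\subsection{Proof of Lemma~\ref{lem:sep}}

By Lemma~\ref{lem:spread}(i), we may delete the longest common prefix of $u$ and $v$ at the cost of a factor $C^T$. If one word becomes empty, Lemma~\ref{lem:spread}(ii) finishes the proof. Otherwise $u=(\beta,a)u'$ and $v=(\beta',a)v'$ with $|\beta-\beta'|\ge2^{-T}$.

Discard those $y$ for which some nonempty prefix of $u$ or $v$ returns within $2w$ of $y$. For every $\xi$ they have measure at most $C^Tw$, by Lemma~\ref{lem:spread}(ii).

Let $y$ be uniform on the arc of length $w$ centered at a grid point $jw$. Condition on the values of $\xi$ at all other grid points, and let $\tilde F$ denote the maps obtained by setting $\xi(jw)=0$. If $y$ is not discarded, its two orbits never return to the region that $\xi(jw)$ affects. In that case
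\[
F_u(y)=\tilde F_{u'}(y_1),\qquad F_v(y)=\tilde F_{v'}(y_1'),
\]
where $y_1:=y+\log|1-s/\beta|$, $\ y_1':=y+\log|1-s/\beta'|$ and $s:=\lambda(y)+a$.

We bound the joint density of $(y_1,y_1')$, without conditioning on $y$ being kept. The variable $\xi(jw)$ enters $s$ with coefficient at least $1/2$, so $(y,s)$ has density at most $2/w^2$ on $\T\times[m,M]$. For fixed $s$, the map $y\mapsto y_1$ is a rotation. Up to an additive constant, $y_1'-y_1$ equals $\psi(s):=\log|(s-\beta')/(s-\beta)|$. The function $\psi$ takes each real value at most twice. Since $|s-\beta|,|s-\beta'|\le1$,
\[
|\psi'(s)|=\frac{|\beta-\beta'|}{|s-\beta|\,|s-\beta'|}\ge2^{-T}e^{|\psi(s)|}.
\]
Hence $\psi$ modulo $1$ sends Lebesgue measure on $[m,M]$ to a measure with density at most $5\cdot2^T$. It follows that $(y_1,y_1')$ has density at most $10\cdot2^T/w^2$ on $\T^2$.

For each $y_1$, Lemma~\ref{lem:spread}(i) shows that the set of $y_1'$ with $\|\tilde F_{u'}(y_1)-\tilde F_{v'}(y_1')\|\le\delta$ has measure at most $C^T\delta$. So this event has probability at most $C^T\delta/w^2=C^Tw$. Average over $j$ and add the discarded set.\qed

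\subsection{Proof of Lemma~\ref{lem:steer}}

We use one fact repeatedly. If $F$ is monotone with distortion at most $K$ on a subinterval $J'\subset J$, then the image under $F$ of the restriction of $U_J$ to $J'$ is at least
\[
\frac{|J'|}{K|J|}\,U_{F(J')}.
\]
We call the coefficient the \emph{yield}. Each component of an outer zone lies within a lap and has $\Delta\ge1/4$. So by~\eqref{eq:deriv}, $F$ is monotone there, with $|F'|\ge Q/4$ and distortion at most $48$.

\emph{Long intervals.} If $|J|\ge2/Q$, then whole laps cover at least a third of $J$. The inner zone meets each of them in an interval of length at least $\eps/Q$, whose image has length at least $\eps/4\ge2/Q$. Restricting to these intervals turns $U_J$ into a mixture of uniform laws on long intervals, with total yield at least $\eps/144$. So once a long interval is reached, the orbit can be kept in the inner zones at a yield of $\eps/144$ per step.

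It remains to reach a long interval by time $T$, with yield at least $\eps/144$ per step. If $z$ is primed, we must also stay in the outer zones on the way.

\emph{Reaching a long interval when $z$ is not primed.} Restrict $a$ to the quarter of $[0,\delta]$ next to the endpoint where $\Delta=\Delta^*$. There $a\mapsto y_1$ has distortion at most $2$, so $\operatorname{law}(y_1)\ge\frac18U_J$ for some $J$ with $|J|\ge\delta/4$.

While $|J|<2/Q$, the interval $J$ meets at most three laps. It thus has a subinterval of length $|J|/6$ that lies in one lap and has no zero of $\Delta$ in its interior. Let $J'$ be the half of this subinterval on which $\Delta$ is larger. On $J'$ we have $\Delta\ge Q|J'|/2$, and $\Delta$ varies by at most $2Q|J'|$. By~\eqref{eq:deriv} the distortion is at most $60$. So the yield is at least $1/720\ge\eps/144$, and $|F(J')|\ge Q|J|/48$. Since $(Q/48)^{T-1}\ge4/\delta$, a long interval is reached by time $T$.

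\emph{Reaching a long interval when $z$ is primed.} Let $\bar y_t$ be the unkicked orbit. The point $y_0=z$ is in the inner zone of $\beta_0$, so $\Delta^*\ge1/4\ge2\delta$. Thus~\eqref{eq:kick} holds, for an interval $J$ that contains $\bar y_1$ and has length at least $\delta$.

Suppose that at a time $t<T$ we have $|J|<2/Q$ and $\bar y_t\in J$. Let $J'$ be the part of $J$ within $\eps/Q$ of $\bar y_t$. Since $\bar y_t$ is in the inner zone and $\lambda_0$ is $Q$-Lipschitz, $J'$ lies in the outer zone. The yield is at least $\eps/96$. The image $F(J')$ contains $\bar y_{t+1}$ and has length at least $\min(Q|J|/4,\eps/4)$. Again a long interval is reached by time $T$.

In both cases there are $2T$ yields, each at least $\eps/144$, and the retained orbits lie in the inner zones at times $T,\dots,2T-1$. This proves the lemma.\qed

\end{document}
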